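\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\gB}{\mathcal B}
\newcommand{\gC}{\mathcal C}
\newcommand{\gD}{\mathcal D}
\newcommand{\gE}{\mathcal E}
\newcommand{\gF}{\mathcal F}
\newcommand{\gG}{\mathcal G}
\newcommand{\gH}{\mathcal H}
\newcommand{\gU}{\mathcal U}
\newcommand{\gZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Risk}{Risk}
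\DeclareMathOperator{\tr}{tr}

\title{\bf A Necessary and Sufficient Myopic Certificate for Sliding-Window Safety of Stable, Nondegenerate Controlled Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a constraint on the current input can keep a controlled diffusion safe, with probability at least $1-\epsilon$, on each time window of length $H$. Wang, Jing, Kurniawan, Chern and Nakahira gave a sufficient condition of this kind. With bounded inputs, nondegenerate noise and a strictly increasing gain, however, its invariance version cannot be met at all times. We replace its single function by a finite cascade of functions of time, the state and one timer. The cascade is enforced by one inequality that is affine in the input, and depth one recovers the earlier theorem. Our main result is a converse. For smooth plants with nondegenerate noise, a compact convex input set and a Lyapunov function common to all inputs, an everywhere feasible certificate exists if and only if $\epsilon$ exceeds the infimal risk over all controllers, including randomized and history-dependent ones. This holds both for staying in the safe set and for returning to it. For fixed probability slack, the required depth is at most quadratic in the ratio of the plant's forgetting time to the slack in the window length. A planar linear example shows that the exponent two cannot be lowered.
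\end{abstract}

\section{Introduction}

A safety filter sits between a nominal controller and a plant, and it has little time to decide. Under Gaussian noise and bounded actuation, it generally cannot prevent violations altogether. A natural requirement is then that each window $[t,t+H]$ be safe with probability at least $1-\epsilon$. Wang et al.~\cite{wang21} approached this requirement through the probability $F$ that the next window is safe. Writing $D_F$ for the drift of $F$ along an augmented state $Z_t$, they imposed
\begin{equation}\label{eq:old}
D_F(Z_t,U_t)\ge-\alpha\big(F(Z_t)-(1-\epsilon)\big),
\end{equation}
where $\alpha$ is increasing and concave with $\alpha(0)\le0$. Their Theorem~1 states that \eqref{eq:old} and $F(Z_0)>1-\epsilon$ imply $\mE F(Z_t)\ge1-\epsilon$ for all $t$. The condition is myopic and affine in the input $U_t$. It leaves three gaps.

\textit{Gap 1: Feasibility.} For the invariance requirement, $F$ vanishes on the open unsafe set. There \eqref{eq:old} reads $0\ge-\alpha(\epsilon-1)$, which is false if $\alpha$ is strictly increasing. Thus \eqref{eq:old} can hold at all times only if the state never becomes unsafe.

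\textit{Gap 2: The controller being certified.} If $F$ is computed offline for the nominal controller, then $\mE F(Z_t)$ describes a trajectory on which the filter is switched off at time $t$. If $F$ is defined for the filtered loop, then $F$ and the filter are defined in terms of each other.

\textit{Gap 3: Necessity.} The theorem does not say which achievable requirements have a myopic certificate.

We close these gaps for a class of stable plants with nondegenerate noise, while keeping a single affine constraint.

\subsection{Related Work}

\textit{Approach A: invariance conditions on probabilities.} The extended version~\cite{wang24} of~\cite{wang21} adds applications to learning and retains condition \eqref{eq:old}. Jing and Nakahira~\cite{jing25} obtain persistent feasibility in discrete time over one finite episode, with the rest of the episode evaluated under a reference policy. For finite Markov decision processes, invariant sets of distributions are sound and complete for constraints imposed at every time~\cite{akshay23}. Those certificates are conditions on the law of the state, rather than on its observed value.

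\textit{Approach B: sufficient barrier conditions.} Supermartingale inequalities bound exit probabilities~\cite{kushner67,prajna07,santoyo21}. Vector barriers, coupled by a matrix with nonnegative off-diagonal entries, appear in~\cite{sogokon18}, and a stochastic variant appears in~\cite{feng20}. The comparison step in our sufficiency proof is of this known type. Chains of functions also occur in high-order barriers~\cite{nguyen16}, and adaptive weights are used in~\cite{black23} to merge several deterministic constraints into one.

\textit{Approach C: converse theorems.} Xue gives necessary and sufficient conditions for verifying a given diffusion, for finite-horizon safety~\cite{xue26a} and for reach-avoid~\cite{xue26b}. Complete certificates have also been developed for temporal specifications~\cite{kordabad26a} and long-run average costs~\cite{kordabad26b}. Invariance with probability one is studied in~\cite{teter25}. We know of no earlier converse for controlled diffusions that treats all windows of an infinite horizon at once and compares against all controllers.

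\subsection*{Contribution of this paper}

We replace the constant $1-\epsilon$ in \eqref{eq:old} by a second function, which is certified by a third, and so on. Only the last function is compared with $1-\epsilon$. The number of functions is the \emph{depth}.

\textit{Advantage 1: One constraint for the implemented loop.} A cascade of any depth is enforced by one affine inequality, at the price of one scalar controller state per function (Theorem~\ref{thm:sound}). Depth one contains~\cite[Theorem~1]{wang21}. With a timer, the guarantee applies to the controller that is actually run (Corollary~\ref{cor:safe}). These statements need neither stability nor nondegeneracy.

\textit{Advantage 2: No loss in achievable risk.} Under Assumption~\ref{as:main} (smooth data, compact convex inputs, a common Lyapunov function and nondegenerate noise), an everywhere feasible certificate exists exactly when $\epsilon$ exceeds the optimal risk (Theorem~\ref{thm:complete}). It can be chosen to admit a feedback whose long-run cost, for a bounded cost convex in the input, nearly matches that of any given controller with risk below $\epsilon$.

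\textit{Advantage 3: A depth bound with the optimal exponent.} Under the same assumption, depth $O((1+S/\Delta)^2\log(16/\delta))$ suffices. Here $\delta$ and $\Delta$ are the slacks in probability and window length, and $S$ is a forgetting time at accuracy $\delta/8$. Some plants require depth of order $(S/\Delta)^2$ (Theorem~\ref{thm:lower}), so no fixed depth is enough.

\section{Preliminary}

We write $\R_+=[0,\infty)$, $y_+=\max\{y,0\}$, and $\one$ for an indicator. Vector inequalities are componentwise. For probability measures, $\mu(V)=\int V\dd\mu$ and $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$. Smooth means $C^\infty$, and $C_b^l$ denotes functions with bounded continuous derivatives up to order $l$. Besides It\^o's formula and Girsanov's theorem, we use two standard facts.

\textit{Fact 1} \cite[Ch.~III]{jacod03}. Let a filtration be generated by a Wiener process and an independent initial variable. After an equivalent change of measure on a finite horizon, every martingale is its initial value plus a stochastic integral against the Girsanov transform of that Wiener process.

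\textit{Fact 2} \cite{kunita90}. If a stochastic differential equation has $C_b^\infty$ coefficients, its semigroup maps each $C_b^l$ into itself, with norm bounded on bounded time intervals. The backward Kolmogorov equation holds for $C_b^\infty$ data.

\section{Problem Statement}

\subsection{Control System Description}

The plant is
\begin{equation}\label{eq:sde}
\dd X_t=(f(X_t)+g(X_t)U_t)\dd t+\sigma(X_t)\dd W_t,\qquad X_0=x_0\in\R^n,\qquad U_t\in\gU\subseteq\R^m,
\end{equation}
with locally bounded Borel coefficients. A \emph{controller} is a progressively measurable input $U$, together with a filtration $(\gF_t)$, a Wiener process $W$ and a non-exploding solution of \eqref{eq:sde}. It may be randomized and may use the whole past. The safe set is $\gC=\{\phi\ge0\}$ with $\phi$ continuous. A constant safety margin can be absorbed into $\phi$.

The next assumption is used only where it is invoked explicitly.

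\begin{assumption}\label{as:main}\leavevmode
\begin{enumerate}[label=(A\arabic*),nosep]
\item $\gU$ is compact and convex, and $f,g,\sigma,\phi$ are smooth.
\item There are $\gamma>0$ and a smooth $V\ge0$ with compact sublevel sets such that $V(x_0)\le1$ and
$\nabla V\cdot(f+gu)+\frac12\tr(\sigma\sigma^\top\nabla^2V)\le\gamma(1-V)$ for all $x$ and all $u\in\gU$.
\item $g=\sigma\theta$ for a bounded continuous $\theta$. The set $\{\phi=0\}$ is nonempty, and $\sigma^\top\nabla\phi\neq0$ on it.
\item For some constant input $u_0\in\gU$, the diffusion has, at each positive time, a transition density that is positive and jointly continuous in its two space variables.
\end{enumerate}
\end{assumption}

The constants $1$ in (A2) are a normalization of $V$. Given (A1) and (A2), the noise conditions (A3) and (A4) hold if $\sigma\sigma^\top$ is uniformly positive definite, $g$ is bounded, and $\nabla\phi\ne0$ on the nonempty set $\{\phi=0\}$. Stable or pre-stabilized linear plants with full-rank noise and a bounded corrective input are examples.

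\subsection{Probabilistic Characterization of Safe Behaviours}

For \emph{forward invariance}, a time window \emph{fails} if $X_s\notin\gC$ at some time $s$ in it. For \emph{forward convergence}, it fails if $X_s\notin\gC$ at every time in it. One timer detects both events. Set
\begin{align*}
\gB&=\{\phi\le0\},& a_0&=2H,& \gG&=(H,2H] &&\text{for invariance},\\
\gB&=\{\phi\ge0\},& a_0&=0,& \gG&=[0,H) &&\text{for convergence}.
\end{align*}
Let $\ell_t$ be the last time in $[0,t]$ at which $X$ is in $\gB$, with $\ell_t=-a_0$ if there is none. The timer is $A_t=\min\{2H,t-\ell_t\}$. In both cases,
\begin{equation}\label{eq:timer}
A_{t+H}\in\gG\quad\Longrightarrow\quad[t,t+H]\text{ does not fail}.
\end{equation}

\subsection{Design Goals}

For either requirement, define
\[
\Risk_H(U)=\sup_{t\ge0}\mP([t,t+H]\text{ fails}),\qquad \epsilon^*(H)=\inf_U\Risk_H(U),
\]
where the infimum runs over all controllers. The same controller acts before and during each window. Given $\epsilon\in(0,1)$, we seek an affine constraint on $U_t$ that can always be met in $\gU$ and that forces $\Risk_H(U)\le\epsilon$.

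\section{Proposed Method}

Subsection~\ref{ss:cond} gives the safety condition, and subsection~\ref{ss:alg} turns it into controllers. Subsection~\ref{ss:conv} proves the converse.

The augmented state is $Z_t=(t,A_t,X_t)$, with initial value $z_0$. Its first coordinate is called the clock. It takes values in
\[
\gZ=\{(t,a,x)\in\gE: a=0\text{ if }x\in\gB\},\qquad \gE=\R_+\times[0,2H]\times\R^n.
\]
For $F\in C^{1,1,2}(\gE)$, put
\[
D_F(z,u)=\partial_tF+\one\{x\notin\gB,\,a<2H\}\,\partial_aF+\nabla_xF\cdot(f+gu)+\tfrac12\tr(\sigma\sigma^\top\nabla_x^2F).
\]
During an excursion outside $\gB$, the timer grows at unit rate up to its cap. It jumps to zero when the excursion ends. Summing over excursions gives
\begin{equation}\label{eq:A}
A_t=A_0+\int_0^t\one\{X_s\notin\gB,A_s<2H\}\dd s-\sum_{0<s\le t}|A_s-A_{s-}|.
\end{equation}
Thus $A$ has finite variation, and It\^o's formula reads
\begin{equation}\label{eq:ito}
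F(Z_t)=F(Z_0)+\int_0^tD_F(Z_s,U_s)\dd s+\int_0^t\nabla_xF\cdot\sigma\,\dd W_s+\sum_{0<s\le t}\big(F(Z_s)-F(Z_{s-})\big).
\end{equation}

\subsection{Conditions to Assure Safety}\label{ss:cond}

\begin{definition}\label{def:cert}
Take functions $F_1,\dots,F_k\in C^{1,1,2}(\gE)$ with $F_j\le1$, and set $F_{k+1}\equiv1-\epsilon$. Take continuous gains $\alpha_j$ and constants $\lambda_j\ge0$ with $\alpha_j(y)\le\lambda_jy$ for all $y\in\R$. Define
\[
c_j(z,u)=D_{F_j}(z,u)+\alpha_j\big(F_j(z)-F_{j+1}(z)\big),\qquad 1\le j\le k.
\]
These data form a \emph{cascade} of depth $k$ if, for all $j\le k$,
\begin{enumerate}[label=(C\arabic*),nosep]
\item $F_j(z_0)>1-\epsilon$;
\item $F_j(t,a,x)\le F_j(t,0,x)$ whenever $x\in\gB$.
\end{enumerate}
A cascade is a \emph{certificate} with tolerance $\epsilon$ if, in addition,
\begin{enumerate}[label=(C\arabic*),nosep,start=3]
\item $F_1(t,a,x)\le0$ whenever $a\notin\gG$;
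\item there are a Borel feedback $K:\gZ\to\gU$ and $c_0>0$ with $c_j(z,K(z))\ge c_0$ for all $z\in\gZ$ and $j\le k$.
\end{enumerate}
\end{definition}

All four conditions are pointwise inequalities. The controller keeps $k$ scalar \emph{reserves},
\begin{equation}\label{eq:res}
\dot b_j=c_j(Z_t,U_t)-\lambda_jb_j,\qquad b_j(0)=F_j(z_0)-(1-\epsilon)>0,
\end{equation}
and obeys the single affine constraint
\begin{equation}\label{eq:new}
\Sigma_t(U_t)\ge0,\qquad\text{where}\quad \Sigma_t(u)=\sum_{j=1}^k\frac{c_j(Z_t,u)}{b_j(t)}.
\end{equation}
An individual $c_j$ may be negative. Its weight then grows as its reserve is spent.

\begin{theorem}\label{thm:sound}
Fix a cascade. Suppose that, almost surely, a controller satisfies \eqref{eq:new} for almost every $t$ before the first time a reserve vanishes. Then no reserve ever vanishes, and
\[
\mE F_j(Z_t)\ge1-\epsilon\qquad\text{for all }t\ge0\text{ and all }j.
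\]
\end{theorem}

\begin{proof}
The reserves are absolutely continuous. While they are positive, \eqref{eq:res} and \eqref{eq:new} give $\frac{\dd}{\dd t}\sum_j\log b_j\ge-\sum_j\lambda_j$. Hence
\begin{equation}\label{eq:prod}
\prod_jb_j(t)\ge e^{-t\sum_j\lambda_j}\prod_jb_j(0),
\end{equation}
and by continuity none of them reaches zero.

Put $b_{k+1}=0$ and $R_j(t)=1-F_j(Z_t)+b_j(t)$ for $j\le k+1$. Then $R_j\ge0$, $R_j(0)=\epsilon$ and $R_{k+1}\equiv\epsilon$. By (C2), the jumps of $R_j$ are nonpositive. By \eqref{eq:ito} and \eqref{eq:res}, its drift for $j\le k$ is
\[
\alpha_j(F_j-F_{j+1})-\lambda_jb_j\le\lambda_j(R_{j+1}-R_j-b_{j+1})\le\lambda_j(R_{j+1}-R_j).
\]
Let $Q$ be the generator of the Markov chain on $\{1,\dots,k+1\}$ that moves from $j$ to $j+1$ at rate $\lambda_j$ and is absorbed at $k+1$. The drift of the vector $R$ is at most $QR$, and $e^{sQ}$ is a stochastic matrix for $s\ge0$.

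Fix $t$ and a bounded $\gF_t$-measurable $s\ge0$. Each component of $r\mapsto e^{(s-r\wedge s)Q}R(t+r\wedge s)$ is a nonnegative local supermartingale. Fatou's lemma gives
\begin{equation}\label{eq:cond}
\mE[R(t+s)\mid\gF_t]\le e^{sQ}R(t).
\end{equation}
Taking $t=0$ yields $\mE R_j(s)\le\epsilon$ for every $s\ge0$. Since $1-F_j(Z_s)\le R_j(s)$, the claim follows.
\end{proof}

\begin{corollary}\label{cor:safe}
If the cascade in Theorem~\ref{thm:sound} satisfies (C3), then $\Risk_H(U)\le\epsilon$.
\end{corollary}

\begin{proof}
We have $F_1(Z_{t+H})\le\one\{A_{t+H}\in\gG\}$. Take expectations and use \eqref{eq:timer}.
\end{proof}

\begin{remark}
For $k=1$, constraint \eqref{eq:new} is \eqref{eq:old}. The augmented state of~\cite{wang21} is a function of $(t,X_t)$, so the probability $F$ used there does not depend on $a$ and satisfies (C2). An increasing concave $\alpha$ with $\alpha(0)\le0$ satisfies $\alpha(y)\le\lambda y$, where $\lambda$ is a supergradient at zero. Thus Theorem~\ref{thm:sound} contains~\cite[Theorem~1]{wang21}, with the regularity of $F$ needed there for It\^o's formula. The proof also applies on a finite time interval.
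\end{remark}

\subsection{Safe Control Algorithms}\label{ss:alg}

Fix a certificate. Let the nominal input $N_t\in\gU$ be any progressively measurable functional of the path of $X$.

\textit{1) Additive modification.} Move from $N_t$ toward $K(Z_t)$ just far enough to meet \eqref{eq:new}:
\begin{equation}\label{eq:add}
U_t=N_t+\frac{(-\Sigma_t(N_t))_+}{(-\Sigma_t(N_t))_++\Sigma_t(K(Z_t))}\,\big(K(Z_t)-N_t\big).
\end{equation}

\begin{corollary}
Under Assumption~\ref{as:main}, equations \eqref{eq:sde}, \eqref{eq:res} and \eqref{eq:add} define a closed loop that is unique in law. It has $\Risk_H(U)\le\epsilon$ for every nominal input.
\end{corollary}

\begin{proof}
The input lies in $\gU$ by convexity, and $\Sigma_t(U_t)=(\Sigma_t(N_t))_+$. By (C4), the denominator in \eqref{eq:add} is at least $c_0\sum_j1/b_j$. For each continuous path $X$, the right side of \eqref{eq:res} is therefore locally Lipschitz in $b\in(0,\infty)^k$. The $c_j$ are bounded on bounded time intervals, so $b$ cannot blow up, and \eqref{eq:prod} keeps it positive. Hence $U$ is a progressively measurable functional of $X$. Apply property (P2) below and Corollary~\ref{cor:safe}.
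\end{proof}

\textit{2) Constrained optimization.} Minimize a convex penalty, such as $|u-N_t|^2$, over $u\in\gU$ subject to $\Sigma_t(u)\ge0$. The point $K(Z_t)$ always satisfies this constraint strictly. Corollary~\ref{cor:safe} applies to every solution of the resulting closed loop.

\subsection{Necessity of the Conditions}\label{ss:conv}

Assumption~\ref{as:main} is in force in this subsection. Let $\mP^0_x$ be the law of the plant started at $x$ with input $u_0$, and put $\beta=\|\theta\|_\infty\operatorname{diam}\gU$. We record three consequences.

\begin{enumerate}[label=(P\arabic*)]
\item By (A2) and Dynkin's formula, every controller, from any initial law, satisfies
\[
\mE V(X_t)\le\max\{1,\mE V(X_0)\},\qquad \mP\Big(\sup_{s\le t}V(X_s)\ge\Lambda\Big)\le\frac{\mE V(X_0)+\gamma t}{\Lambda}.
\]
\item The equation with input $u_0$ has a unique, non-exploding strong solution. By Girsanov's theorem, every progressively measurable $\gU$-valued functional of the path defines a closed loop that is unique in law. Under a Borel feedback $K:\gZ\to\gU$, the process $Z$ is Markov; we denote its kernels by $P^K_s$. Over a time span $s$, the Girsanov densities have second moments at most $e^{\beta^2s}$. By Cauchy--Schwarz, for any controller and any event $E$ of the path on $[t,t+s]$,
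\[
e^{-\beta^2s}\,\mP^0_{X_t}(E)^2\le\mP(E\mid\gF_t)\le\big(e^{\beta^2s}\,\mP^0_{X_t}(E)\big)^{1/2}.
\]
\item Immediately after a stopping time at which $\phi(X)=0$, the process $\phi(X)$ takes both signs. Indeed, its drift is locally bounded and its diffusion coefficient is nonzero, so the law of the iterated logarithm applies. Also, $\{\phi=0\}$ is Lebesgue null, so $\mP(\phi(X_t)=0)=0$ for $t>0$.
\end{enumerate}

By (A4) and (P2), every controller is unsafe with positive probability at each $t>0$. So Gap~1 occurs for every plant in this class.

A number $S(\omega)\ge0$ is a \emph{forgetting time} at accuracy $\omega$ if
\begin{equation}\label{eq:forget}
\|P^K_s(z,\cdot)-P^K_s(z',\cdot)\|\le\omega\,(1+V(x)+V(x'))
\end{equation}
for all $s\ge S(\omega)$, all Borel feedbacks $K$, and all $z,z'\in\gZ$ with the same clock. Lemma~\ref{lm:forget} shows that one exists. A feedback is \emph{regular} if it is the restriction of a $C_b^\infty$ map $\R^{n+2}\to\gU$ that is independent of $a$ for $a\ge2H$ and independent of $t$ for large $t$. For $\Delta\in(0,H/2]$, set
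\begin{align*}
H'&=H+\Delta,&\gG'&=[H',2H]&&\text{for invariance},\\
H'&=H-\Delta,&\gG'&=[0,H']&&\text{for convergence}.
\end{align*}

\begin{theorem}\label{thm:complete}
Let Assumption~\ref{as:main} hold, let $H>0$ and $\epsilon\in(0,1)$, and consider either invariance or convergence.
\begin{enumerate}[label=(\roman*)]
\item A certificate with tolerance $\epsilon$ exists if and only if $\epsilon>\epsilon^*(H)$.
\item Suppose a controller $U$ has $\Risk_{H'}(U)\le\epsilon-\delta$, where $\delta>0$ and $\Delta\in(0,H/2]$. Then there is a certificate with tolerance $\epsilon$ and depth
\begin{equation}\label{eq:depth}
k=1+\left\lceil256\Big(1+\frac{S(\delta/8)}{\Delta}\Big)^2\log\frac{16}\delta\right\rceil.
\end{equation}
Its gains are linear, its feedback $K$ is regular, and its functions are smooth and independent of $t$ for large $t$.
\item Let $J(x,u)$ be bounded, continuous and convex in $u$, and let $\iota>0$. In (ii) one can also arrange that
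\begin{equation}\label{eq:cost}
\limsup_{t\to\infty}\mE^KJ(X_t,K(Z_t))\le\liminf_{T\to\infty}\frac1T\int_0^T\mE J(X_t,U_t)\dd t+\iota.
\end{equation}
\end{enumerate}
\end{theorem}

The proof first replaces $U$ by a regular feedback. It then approximates, by a smooth function, the probability that the timer will be in $\gG'$ after a delay $s$. Finally it averages over $s$ with Erlang weights, which turns a continuum of inequalities into finitely many. This last device is the maturity randomization of Carr~\cite{carr98}. Lemmas~\ref{lm:forget}--\ref{lm:smooth} are proved afterwards.

\begin{proof}
We begin with (ii) and (iii). Put
\[
\omega=\delta/8,\qquad S=S(\omega),\qquad d=\Delta/4,\qquad p=1-\epsilon+7\omega.
\]

\textit{Step 1: A regular feedback.} We claim that $\mP(A_t\in\gG')\ge1-\epsilon+\delta$ for all $t$ under $U$. For convergence, $A_t>H'$ implies that $t>H'$ and that $[t-H',t]$ fails. For invariance, $A_t<H'$ implies a visit to $\{\phi\le0\}$ in the window of length $H'$ starting at $(t-H')_+$. By (P3), the first such visit is almost surely not at the right endpoint, and the window then fails almost surely. This proves the claim.

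Lemma~\ref{lm:regular}, with accuracy $\min\{\omega,\iota\}$, now gives a regular $K$ that satisfies \eqref{eq:cost} and
\begin{equation}\label{eq:q0}
q(s,z_0)\ge p\quad\text{for all }s\ge0,\qquad\text{where }q(s,z)=P_s^K(z,\{a\in\gG'\}).
\end{equation}
For $z\in\gZ$ with clock $t$, integrate \eqref{eq:forget} in $z'$ against the law of $Z_t$ under $K$. By (P1),
\begin{equation}\label{eq:q1}
q(s,z)\ge q(t+s,z_0)-\omega(2+V(x))\ge p-\omega(2+V(x))\qquad(s\ge S).
\end{equation}

\textit{Step 2: Averaging over the delay.} With $k$ as in \eqref{eq:depth}, set
\[
\bar s=S+2d,\qquad\lambda=\frac{k-1}{\bar s-d/2},\qquad\eta=\frac{\omega}{2+2k/\lambda}.
\]
Take $G$ from Lemma~\ref{lm:smooth}, and extend it by $G(s,\cdot)=1$ for $s<0$. Let $\Gamma_i$ be a sum of $i$ independent exponential variables of rate $\lambda$, and define
\[
\Phi_i(z)=\mE\,G(\bar s-\Gamma_i,z),\qquad0\le i\le k-1.
\]
These functions are smooth, lie in $[0,1]$, satisfy (C2), and are independent of $t$ for large $t$. We claim that on $\gZ$, with input $K(z)$,
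\begin{equation}\label{eq:link}
D_{\Phi_i}\ge\lambda(\Phi_{i-1}-\Phi_i)-\eta\qquad(1\le i\le k-1).
\end{equation}
Put $\Psi_s=\mE G(s-\Gamma_1,\cdot)$. For $s\in[0,\bar s]$, property (G2) and integration by parts give
\begin{align*}
D_{\Psi_s}+\eta&\ge\int_0^s\lambda e^{-\lambda r}(\partial_sG)(s-r,\cdot)\dd r\\
&=\lambda(G(s,\cdot)-\Psi_s)+\lambda e^{-\lambda s}(1-G(0,\cdot))\ \ge\ \lambda(G(s,\cdot)-\Psi_s).
\end{align*}
The resulting inequality also holds for $s<0$, where $\Psi_s=G(s,\cdot)=1$. Averaging over $s=\bar s-\Gamma_{i-1}$ proves \eqref{eq:link}.

\textit{Step 3: The certificate.} Define
\begin{align*}
F_j&=\Phi_{k-j}-\omega-2\eta j/\lambda,&\alpha_j(y)&=\lambda y\qquad(1\le j<k),\\
F_k&=1-\epsilon+3\omega-2\omega V,&\alpha_k(y)&=\gamma y.
\end{align*}
These functions satisfy (C2). They are at most $1$, since $\delta\le\epsilon$.

For (C1), property (G4) and \eqref{eq:q0} give $\Phi_i(z_0)\ge p-2\eta$. Hence $F_j(z_0)\ge p-2\omega>1-\epsilon$ for $j<k$. Also $F_k(z_0)\ge1-\epsilon+\omega$.

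For (C4), property (G4) and \eqref{eq:q1} give $\Phi_0\ge p-\omega(2+V)-\eta(1+V)$ on $\gZ$. By the choice of $\eta$, this implies
\[
F_k\le\Phi_0-\omega-2\eta k/\lambda.
\]
Together with \eqref{eq:link}, we obtain $c_j(z,K(z))\ge\eta$ for $j<k$. By (A2),
\[
c_k\ge-2\omega\gamma(1-V)+\gamma(3\omega-2\omega V)=\gamma\omega.
\]

For (C3), let $a\notin\gG$. Since $\mE\Gamma_{k-1}=\bar s-d/2$, property (G3) gives
\[
\Phi_{k-1}(z)\le\mP\big(|\Gamma_{k-1}-\mE\Gamma_{k-1}|>d/2\big)\le2e^{-(k-1)\xi^2/4},\qquad\xi=\frac{d}{2\bar s-d}.
\]
The last inequality is the Chernoff bound for a gamma variable at relative deviation $\xi\le1$. As $\xi\ge\Delta/(8(S+\Delta))$, the right side is at most $\omega$ by \eqref{eq:depth}. So $F_1(z)\le0$. This proves (ii) and (iii).

\textit{Step 4: The equivalence.} If $\epsilon>\epsilon^*(H)$, choose $U$ with $\Risk_H(U)<\epsilon$. By Lemma~\ref{lm:window}, part (ii) applies for some $\Delta,\delta>0$.

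Conversely, suppose a certificate exists. Replacing each gain by $y\mapsto\lambda_jy$ can only increase $c_j$. Because (C1) is strict and $c_0>0$, the same functions then form a certificate for some tolerance $\epsilon'<\epsilon$. By (P2), its feedback defines a controller, and this controller satisfies \eqref{eq:new}. Corollary~\ref{cor:safe} gives $\epsilon^*(H)\le\epsilon'<\epsilon$.
\end{proof}

The first lemma is a Harris-type argument~\cite{meyn09}, arranged to be uniform in the feedback.

\begin{lemma}\label{lm:forget}
A finite forgetting time exists for every $\omega>0$.
\end{lemma}

\begin{proof}
Put $\Lambda=2(1+1/\omega)/\omega$. By (A3), $\gB$ contains a ball $O$. By (A4), there is $c>0$ with $\mP^0_x(X_1\in E)\ge c|E|$ for Borel $E\subseteq O$ and $V(x)\le\Lambda$, where $|E|$ is Lebesgue measure.

Run a feedback for one time unit from two states with the same clock and $V\le\Lambda$. Split $O=E\cup E'$ according to which of the two laws of $X$ is smaller. The timer is zero on $O$. So, by (P2), the two laws of $Z$ have common mass at least
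\[
e^{-\beta^2}c^2(|E|^2+|E'|^2)\ge e^{-\beta^2}c^2|O|^2/2=:c'.
\]
This constant does not depend on the feedback.

Inequality \eqref{eq:forget} is trivial unless $V(x)+V(x')\le1/\omega$. In that case both processes have $\mE V\le1+1/\omega$ at all times. Write the difference of their laws after $i$ time units as $v_i(\mu_i-\mu_i')$, where $v_i$ is their distance and $\mu_i,\mu_i'$ are mutually singular probability measures. The measures $v_i\mu_i$ and $v_i\mu_i'$ are dominated by the respective laws. While $v_i>\omega$, Markov's inequality shows that $\mu_i$ and $\mu_i'$ each give mass at least $1/2$ to $\{V\le\Lambda\}$. Hence $v_{i+1}\le(1-c'/4)v_i$. The distance thus falls to at most $\omega$ within a bounded number of steps, and it never increases.
\end{proof}

\begin{lemma}\label{lm:window}
For every controller, $\limsup_{\Delta\downarrow0}\Risk_{H'}(U)\le\Risk_H(U)$.
\end{lemma}

\begin{proof}
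If $[t,t+H']$ fails and $[t,t+H]$ does not, then $\phi(X)$ has a zero in $[t',t'+\Delta]$, where $t'=t+\min\{H,H'\}\ge H/2$. Let $e_\Delta(x)$ be the $\mP^0_x$-probability of a zero in $[H/2,H/2+\Delta]$. Condition at time $t'-H/2$. By (P1) and (P2), the event has probability at most
\[
1/\Lambda+\sup_{V(x)\le\Lambda}\big(e^{\beta^2H}e_\Delta(x)\big)^{1/2},
\]
uniformly in $t$. The function $e_\Delta$ is continuous, by the Markov property, (A4) and Scheff\'e's lemma. It decreases to zero as $\Delta\downarrow0$, by (P3). By Dini's theorem the supremum tends to zero. Now let $\Lambda\to\infty$.
\end{proof}

The next lemma is a version of Markovian projection~\cite{gyongy86,brunick13}. We prove it directly because the timer is a discontinuous functional of the path.

\begin{lemma}\label{lm:proj}
Let $\mu_t$ be the law of $Z_t$ under a controller $U$, where $(A_0,X_0)$ may be random. For every Borel feedback $K$,
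\[
\|\mu_t-\mu_0P_t^K\|^2\le\|\theta\|_\infty^2(2+4\beta^2t)\int_0^t\mE\big|\mE[U_s\mid Z_s]-K(Z_s)\big|^2\dd s.
\]
\end{lemma}

\begin{proof}
Put $\vartheta_s=\theta(X_s)(U_s-K(Z_s))$ and $\widetilde W=W+\int\vartheta\,\dd s$. Let $\mQ$ be the Girsanov measure on $\gF_t$ under which $\widetilde W$ is a Wiener process. Under $\mQ$, the process $Z$ is the closed loop of $K$ with initial law $\mu_0$.

Let $(\gH_s)$ be the augmented filtration generated by $Z_0$ and $W^0=W+\int\theta(X_s)(U_s-u_0)\dd s$. The process $X$ is the strong solution of the constant-input equation driven by $W^0$. Hence $Z$ and $\widetilde W$ are adapted to $(\gH_s)$. For Borel $\varphi:\gZ\to[0,1]$, Fact~1 gives
\[
M_s:=\mE^{\mQ}[\varphi(Z_t)\mid\gH_s]=M_0+\int_0^s\zeta_r\cdot\dd\widetilde W_r.
\]
For $0<r\le t-s$, the It\^o isometry yields
\[
\frac1r\mE^{\mQ}\big[\varphi(Z_t)(\widetilde W_{s+r}-\widetilde W_s)\mid\gH_s\big]=\frac1r\mE^{\mQ}\Big[\int_s^{s+r}\zeta_v\dd v\,\Big|\,\gH_s\Big].
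\]
The left side is a function of $Z_s$, since the conditional law of the future of $Z$ and of the increments of $\widetilde W$ depends only on $Z_s$. For almost every $s$, the right side tends to $\zeta_s$ in $L^2(\mQ)$ as $r\downarrow0$, by Lebesgue's differentiation theorem. So $\zeta_s$ is a function of $Z_s$ for almost every $s$.

Under $\mP$ we have $\dd M=\zeta\cdot\vartheta\,\dd s+\zeta\cdot\dd W$, with $0\le M\le1$ and $|2M\zeta\cdot\vartheta|\le\frac12|\zeta|^2+2\beta^2$. It\^o's formula for $M^2$, with localization, gives $\mE\int_0^t|\zeta_s|^2\dd s\le2+4\beta^2t$. Therefore
\[
\mu_t(\varphi)-\mu_0P_t^K(\varphi)=\mE[M_t-M_0]=\int_0^t\mE\big[\zeta_s\cdot\theta(X_s)\big(\mE[U_s\mid Z_s]-K(Z_s)\big)\big]\dd s.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

To make the feedback eventually time-invariant, we use time-averaged laws, as in ergodic control~\cite{abg12}. A random switching time then preserves the bound at every $t$.

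\begin{lemma}\label{lm:regular}
Suppose a controller $U$ has $\mP(A_t\in\gG')\ge p_0$ for all $t$. For every $\iota>0$ and every $J$ as in Theorem~\ref{thm:complete}, some regular feedback $K$ satisfies \eqref{eq:cost} and $\mP^K(A_t\in\gG')\ge p_0-\iota$ for all $t$.
\end{lemma}

\begin{proof}
Write $Y=(A,X)$. Any $\gU$-valued Borel function of $y$, or of $(t,y)$ with $t$ bounded, can be approximated by regular feedbacks in $L^2$ of a finite measure. To see this, approximate it by a bounded uniformly continuous function, project onto $\gU$, freeze the variable $a$ near $2H$ and the variable $t$ when large, and mollify. Fix $\xi>0$ and put $S'=S(\xi)$.

\textit{A time-invariant feedback.} Let $\tau$ be uniform on $[0,T]$ and independent of the controlled process. We take $T$ large along a sequence that realizes the lower limit in \eqref{eq:cost}. Let $\mu$ be the law of $Y_\tau$. Then $\mu(a\in\gG')\ge p_0$ and $\mu(V)\le1$. Put $\bar K(y)=\mE[U_\tau\mid Y_\tau=y]$. By approximation and Jensen's inequality, there is a regular, time-invariant $K_\infty$ with
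\begin{equation}\label{eq:Kinf}
\mu(|K_\infty-\bar K|)\le1/T,\qquad\mu(J(\cdot,K_\infty))\le\mE J(X_\tau,U_\tau)+\xi.
\end{equation}
The shifted pair $(Y'_s,U'_s)=(Y_{\tau+s},U_{\tau+s})$ is a controlled process with initial law $\mu$. Its law at time $s$ is within $s/T$ of its law at time $0$. Taking a supremum over Borel vector fields $e$, we get
\[
\mE\big|\mE[U'_s\mid Y'_s]-K_\infty(Y'_s)\big|=\sup_{|e|\le1}\mE\big[e(Y_s')\cdot(U'_s-K_\infty(Y'_s))\big]\le\frac{1+2s\operatorname{diam}\gU}{T}.
\]
The integrand on the left is bounded by $\operatorname{diam}\gU$, so its second moment is also $O(1/T)$ for $s\le S'$. Omitting the clock, Lemma~\ref{lm:proj} gives $\|\mu P_{S'}^{K_\infty}-\mu\|\le\xi$ for large $T$. Fix such a $T$ with $S'/T\le\xi$, and with $\mE J(X_\tau,U_\tau)$ within $\xi$ of the lower limit in \eqref{eq:cost}. Applying \eqref{eq:forget} to the initial laws $\mu'P_{s-S'}^{K_\infty}$ and $\mu$ gives
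\begin{equation}\label{eq:near}
\|\mu'P_s^{K_\infty}-\mu\|\le4\xi\qquad\text{whenever }s\ge S'\text{ and }\mu'(V)\le1.
\end{equation}

\textit{A random switch.} Let $\widetilde U$ follow $U$ until time $\tau$ and $K_\infty$ afterwards. Fix $t$. Given $\tau>t$, the law of $Y_t$ is unchanged. Given $\tau\le t-S'$, it is within $4\xi$ of $\mu$, by (P1) and \eqref{eq:near}. The remaining values of $\tau$ have probability at most $\xi$. Thus $\mP(A_t\in\gG')\ge p_0-5\xi$ under $\widetilde U$.

\textit{Projection.} On $[0,T]$, approximate $\mE[\widetilde U_t\mid Z_t]$ in $L^2(\dd t\otimes\mP)$ by a regular feedback. Blend it into $K_\infty$ on a short interval ending at $T$, and call the result $K$. By Lemma~\ref{lm:proj}, the laws of $Z_t$ under $K$ and $\widetilde U$ can be made to differ by at most $\xi$ for all $t\le T$. After $T$ both follow $K_\infty$, so the bound persists. Hence $\mP^K(A_t\in\gG')\ge p_0-6\xi$ for all $t$. By \eqref{eq:Kinf} and \eqref{eq:near}, inequality \eqref{eq:cost} holds with error $2\xi+8\xi\|J\|_\infty$. Choose $\xi$ small enough.
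\end{proof}

The last lemma supplies the smooth approximation. It avoids boundary value problems by replacing the instantaneous reset of the timer with a fast random reset inside $\gB$.

\begin{lemma}\label{lm:smooth}
Let $K$ be regular, $d=\Delta/4$ and $q(s,z)=P_s^K(z,\{a\in\gG'\})$. Put $\hat s=s+d$ for invariance and $\hat s=(s-2d)_+$ for convergence. For all $\bar s\ge2d$ and $\eta>0$, there is a continuous $G:[0,\bar s]\times\gE\to[0,1]$, smooth on each of $\{s\le d\}$ and $\{s\ge d\}$ and independent of $t$ for large $t$, such that:
\begin{enumerate}[label=\textup{(G\arabic*)},nosep]
\item each $G(s,\cdot)$ satisfies \textup{(C2)};
\item $D_{G(s,\cdot)}(z,K(z))\ge\partial_sG(s,z)-\eta$ for $z\in\gZ$ and $s\ne d$;
\item $G(s,z)=0$ if $s\le d$ and $a\notin\gG$;
\item $G(s,z)\ge q(\hat s,z)-\eta(1+V(x))$ for $z\in\gZ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a large $\Lambda$ and a small $\eta'>0$. Put $\gD=\{V\le\Lambda\}$, and let $\chi:\R^n\to[0,1]$ be smooth, compactly supported and equal to $1$ near $\gD$. The function $\kappa=\chi\,e^{-1/\phi^2}\one_{\gB}$, taken to be zero where $\phi=0$, is smooth. Choose a smooth monotone $\psi:\R\to[0,1]$ such that
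\begin{align*}
&\psi=0\text{ on }(-\infty,H+2d],&&\psi=1\text{ on }[H+4d,\infty)&&\text{for invariance},\\
&\psi=1\text{ on }(-\infty,H-3d],&&\psi=0\text{ on }[H-d,\infty)&&\text{for convergence}.
\end{align*}

\textit{An auxiliary process.} Let $\widehat X$ have drift $\chi(f+gK)$ and diffusion matrix $\chi\sigma$, where $K$ is evaluated at the clock, an auxiliary timer $\widehat A$, and $\widehat X$. The timer $\widehat A$ grows at unit rate everywhere, has no cap, and jumps to zero at rate $L\kappa(\widehat X)$. The constant $L$ is chosen below.

Set $h(s,z)=\mE_z\psi(\widehat A_s)$. The jump operator $F\mapsto L\kappa(F|_{a=0}-F)$ is bounded on each $C_b^l$. By Fact~2, the Duhamel series for $h$ converges in each $C_b^l$. Hence $h$ is smooth, has bounded derivatives for bounded $s$, and solves
\begin{equation}\label{eq:pde}
\partial_sh=\partial_th+\partial_ah+\chi(f+gK)\cdot\nabla_xh+\tfrac12\chi^2\tr(\sigma\sigma^\top\nabla_x^2h)+L\kappa(h|_{a=0}-h).
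\end{equation}
It is independent of $a$ for $a\ge2H$, and of $t$ for large $t$.

\textit{Dependence on the timer.} Let $\rho$ be the first jump time. Differentiate \eqref{eq:pde} in $a$ and apply the Feynman--Kac formula. Using $g=\sigma\theta$, we obtain
\begin{equation}\label{eq:fk}
\partial_ah(s,z)=\psi'(a+s)\,\mP_z(\rho>s)+\mE_z\int_0^{s\wedge\rho}(\chi\sigma^\top\nabla_xh)\cdot(\theta\,\partial_aK)\,\dd r,
\end{equation}
where the integrand is evaluated at $(s-r,\widehat Z_r)$. The martingale $h(s-r,\widehat Z_r)$ lies in $[0,1]$, so $\mE_z\int_0^s|\chi\sigma^\top\nabla_xh|^2\dd r\le1$. The last term of \eqref{eq:fk} is therefore at most $\|\theta\,\partial_aK\|_\infty(\mE_z[s\wedge\rho])^{1/2}$ in absolute value.

For $r>0$ we have $\mP_z(\rho>r)=\mE_z\exp(-L\int_0^r\kappa)$, where the integral is taken along the diffusion without jumps. This is continuous in $z$ and decreasing in $L$. If $x\in\gB\cap\gD$, the integral is almost surely positive, by the argument for (P3). Dini's theorem gives $\mP_z(\rho>r)\to0$ as $L\to\infty$, uniformly over such $z$. Here only a compact range of $(t,a)$ matters, because $K$ is regular.

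Define
\begin{align*}
\tilde h(s,z)&=h(s+d,z),&s_0&=0&&\text{for invariance},\\
\tilde h(s,z)&=\begin{cases}\psi(a+s-d),&s\le d,\\ h(s-d,z),&s\ge d,\end{cases}&s_0&=2d&&\text{for convergence}.
\end{align*}
Recall that $\psi'\le0$ for convergence. By \eqref{eq:fk}, we can fix $L$ so large that, for $x\in\gB\cap\gD$,
\begin{equation}\label{eq:flat}
\partial_a\tilde h\le\eta'\quad(0\le s\le\bar s),\qquad|\partial_a\tilde h|\le\eta'\quad(s_0\le s\le\bar s).
\end{equation}
The jump term in \eqref{eq:pde} vanishes on $\gZ$, since there either $\kappa=0$ or $a=0$. Also $\partial_a\tilde h=0$ at $a=2H$. It follows that
\begin{equation}\label{eq:defect}
D_{\tilde h}(z,K(z))-\partial_s\tilde h=-\one_{\gB}(x)\,\partial_a\tilde h\qquad(z\in\gZ,\ x\in\gD).
\end{equation}
For the piece $\psi(a+s-d)$, the same identity follows by direct differentiation.

\textit{Comparison with the true timer.} Run the closed loop of $K$ from $z\in\gZ$, measuring time from the start. Let $\tau$ be the first time that $V(X)\ge\Lambda$. For $s\ge s_0$, apply It\^o's formula to $\tilde h(s-r,Z_r)$ up to $r=(s-s_0)\wedge\tau$. By \eqref{eq:flat} and \eqref{eq:defect}, the drift contributes at most $\eta'\bar s$. By \eqref{eq:A} and \eqref{eq:flat}, the jumps contribute at most $\eta'(2H+\bar s)$. Hence
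\[
\tilde h(s,z)\ge\mE_z^K\big[\tilde h(s_0,Z_{s-s_0})\one\{\tau>s-s_0\}\big]-2\eta'(H+\bar s).
\]
For convergence, $\tilde h(s,z)\ge\psi(a+d)\ge\one_{\gG'}(a)$ for all $s\le2d$. For invariance, $\tilde h(0,z)\ge\mP_z^K(A_d\in\gG',\tau>d)$. Indeed, on this event the path stays in $\gD\setminus\gB$, where the true and auxiliary dynamics agree apart from the cap. In both cases, the Markov property and (P1) give
\begin{equation}\label{eq:lowh}
\tilde h(s,z)\ge q(\hat s,z)-\frac{V(x)+\gamma(\bar s+d)}\Lambda-2\eta'(H+\bar s)\qquad(0\le s\le\bar s).
\end{equation}

\textit{Removing the truncation.} Choose a smooth convex $\Upsilon$ with $\Upsilon=0$ on $(-\infty,0]$, $0\le\Upsilon'\le1$ and $\Upsilon(y)\ge y-\eta'$. Set
\[
G=\Upsilon(\tilde h-\eta'a-V/\Lambda).
\]
Then $0\le G\le1$, and $G$ vanishes with all its derivatives for $x\notin\gD$. The first bound in \eqref{eq:flat} gives (G1). Convexity of $\Upsilon$, together with \eqref{eq:flat}, \eqref{eq:defect} and (A2), gives $D_G-\partial_sG\ge-\eta'-\gamma/\Lambda$ on $\gZ$. If $s\le d$ and $a\notin\gG$, then $\tilde h=0$, by the choice of $\psi$ and the bound $\widehat A_r\le a+r$. This gives (G3). Finally, $G\ge\tilde h-(2H+1)\eta'-V/\Lambda$. In view of \eqref{eq:lowh}, both (G2) and (G4) hold when $\Lambda$ is large enough and $\eta'$ is small enough.
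\end{proof}

\section{Example Use Case}

We now determine the order of the smallest certificate depth for a lightly damped oscillator. Its violations can be predicted many windows in advance, and a shallow cascade cannot resolve their timing.

\subsection{Settings}

Fix $0<\epsilon_0<\epsilon<1$ and put $\nu=\min\{\epsilon_0/2,(1-\epsilon)/6\}$. Consider forward invariance for
\begin{equation}\label{eq:osc}
\dd X_t=\begin{bmatrix}-1&-\nu/H\\ \nu/H&-1\end{bmatrix}X_t\,\dd t+\sqrt2\,\dd W_t,\qquad X_0=0,\qquad\phi(x)=\sqrt{\nu^2+x_2^2/\nu^2}-x_1,
\end{equation}
with $g=0$ and $\gU=\{0\}$. Assumption~\ref{as:main} holds with $V=|x|^2/2$ and $\gamma=2$. Every point of $\gB$ has norm at least $\nu$ and polar angle in $[-\nu,\nu]$.

\subsection{Results}

\begin{theorem}\label{thm:lower}
There are $H_0,c,C>0$, depending only on $\epsilon_0$ and $\epsilon$, such that the following holds for \eqref{eq:osc} whenever $H\le H_0$. The plant has $\Risk_{2H}\le\epsilon_0$, and $2+\log(1/\omega)$ is a forgetting time for every $\omega\in(0,1)$. The smallest depth $k$ of a certificate for window length $H$ and tolerance $\epsilon$ satisfies
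\[
cH^{-2}\le k\le CH^{-2}.
\]
\end{theorem}

For instance, no fixed depth can certify tolerance $0.99$ for all such plants whose true risk is at most $0.01$.

\begin{proof}
The state $X_t$ is the rotation through angle $\nu t/H$ of an Ornstein--Uhlenbeck process $\Xi_t$, whose law does not depend on $H$. Let $E_t$ be the event that $|\Xi_{t+r}-\Xi_t|\le\nu^2/2$ for all $r\in[0,2s_1]$. Since $\Xi$ has bounded second moments, we can choose $s_1\in(0,1/2]$ with $\mP(E_t)\ge1-\nu$ for all $t$. Put $H_0=\nu s_1/(2\pi)$.

\textit{Risk.} Suppose $E_t$ occurs and $[t,t+2H]$ fails. The rotation during this window is at most $2\nu$, so $X_t$ is nonzero and has angle in $[-4\nu,2\nu]$. The law of $X_t$ is rotation invariant. Hence $\Risk_{2H}\le\nu+6\nu/(2\pi)\le\epsilon_0$.

\textit{Upper bound.} For $s\ge2H$, the pair $(A_s,X_s)$ is a function of the path on $[s-2H,s]$. At time $r=s-2H\ge1$, the laws of $X_r$ from $x$ and $x'$ are Gaussian with covariance $(1-e^{-2r})I$, and their means are $e^{-r}|x-x'|$ apart. Their distance is at most
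\[
e^{-r}|x-x'|\le e^{-r}(1+V(x)+V(x')).
\]
As $2H\le1$, this gives the stated forgetting time. Theorem~\ref{thm:complete}(ii), with $\Delta=H/2$ and $\delta=\epsilon-\epsilon_0$, gives $k\le CH^{-2}$.

\textit{Lower bound.} Put $s_2=s_1+2\pi H/\nu=s_1(1+H/H_0)\le2s_1$. The interval $[s_1,s_2]$ covers a full turn. So there is an $\gF_1$-measurable $s\in[s_1,s_2]$ such that rotation through $\nu(1+s)/H$ takes $\Xi_1$ to $(|\Xi_1|,0)$. If $E_1$ occurs and $|\Xi_1|\ge3\nu$, then $X_{1+s}$ is within $\nu^2/2$ of this point and lies in $\gB$. Since $\mP(|\Xi_1|<3\nu)\le6\nu^2\le\nu$, Lemma~\ref{lm:resolve} below gives
\[
1-2\nu\le\mP(A_{1+s}\notin\gG)\le\epsilon\big(1+\sqrt k\,H/H_0\big).
\]
Because $1-\epsilon\ge6\nu$, we conclude that $k\ge(4\nu H_0/H)^2$.
\end{proof}

The remaining lemma holds for any plant. It is in the spirit of the theorem of Aldous and Shepp~\cite{aldous87} that the Erlang law is the least variable phase-type law of a given order.

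\begin{lemma}\label{lm:resolve}
In the setting of Corollary~\ref{cor:safe}, let $0<s_1\le s_2$, and let $s\in[s_1,s_2]$ be $\gF_t$-measurable. Then
\[
\mP(A_{t+s}\notin\gG)\le\epsilon\big(1+\sqrt k\,\log(s_2/s_1)\big).
\]
\end{lemma}

\begin{proof}
Use $R$ and $Q$ from the proof of Theorem~\ref{thm:sound}, and put $w_j(r)=(e^{rQ})_{1j}$. Let $T_1,\dots,T_k$ be independent exponential variables of rate $r$. Then $w_j(r)$ is the probability that the chain with holding times $T_i/\lambda_i$ is in state $j$ at time $1$, where $T_i/0=\infty$. These events partition the range of $(T_1,\dots,T_k)$ into sets that do not depend on $r$. Differentiating the joint density $r^ke^{-r\sum_iT_i}$ gives
\[
\sum_j|w_j'(r)|\le\mE\Big|\frac kr-\sum_iT_i\Big|\le\frac{\sqrt k}{r}.
\]
By (C3), $R_1\ge1$ whenever the timer is outside $\gG$. Using \eqref{eq:cond}, $R_j\ge0$ and $\mE R_j(t)\le\epsilon$, we obtain
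\[
\mP(A_{t+s}\notin\gG)\le\mE\sum_jw_j(s)R_j(t)\le\epsilon\sum_j\max_{[s_1,s_2]}w_j\le\epsilon\Big(1+\int_{s_1}^{s_2}\frac{\sqrt k}r\dd r\Big).\qedhere
\]
\end{proof}

\section{Conclusion}

The condition of~\cite{wang21} is the first level of a hierarchy, and every level can be enforced by one affine constraint. Under Assumption~\ref{as:main}, the hierarchy certifies exactly the tolerances above the optimal sliding-window risk. At fixed probability slack, the worst-case depth is quadratic in the ratio of forgetting time to window slack.

The converse is an existence result and does not give an efficient synthesis procedure. It concerns windows of fixed length and a constant margin. It also leaves open plants that lack a common Lyapunov function, and constraints whose boundary the noise does not cross directly, such as position limits for a noisy double integrator.

\end{document}
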